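# A DIRECT CONVERGENCE PROOF FOR PROJECTED STOCHASTIC APPROXIMATIONS DRIVEN BY FINITE-STATE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the a.s. convergence theorem of Ma, Makowski and Shwartz. The iterates are projected on an arbitrary compact convex set, and they control a finite-state Markov chain which has a single recurrent class at each parameter value. The data are Lipschitz, the step sizes are non-increasing and square summable with infinite sum, and the projected ODE is asymptotically stable on the whole set. The proof rests on one scalar recursion for the mean square distance between the algorithm and a solution of the ODE, and ends with the first Borel–Cantelli Lemma. It uses no Kushner–Clark Lemma, no compactness in path space, no Skorokhod map and no martingale limit theorem. Aperiodicity is not needed.

**Keywords:** Stochastic Approximation, Markov chains, projected ODE, Poisson equation.

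## 1. INTRODUCTION

In many descendants of the Robbins–Monro algorithm [16], the current iterate influences the law of the next observation. A basic model is the recursion

$$\eta_{n+1}=\Pi_G\{\eta_n+a_nf(\eta_n,X_{n+1})\},\qquad n=0,1,\ldots \tag{1.1}$$

where $\Pi_G$ is the projection on a compact convex set $G$, and the state $X_n$ moves on a finite set according to a transition matrix selected by $\eta_n$. Ma, Makowski and Shwartz [11, Thm. 2.1] showed that, for Lipschitz data and standard step sizes, the iterates converge a.s. whenever the averaged projected ODE is asymptotically stable on $G$.

Their proof follows Métivier and Priouret [13]. The Poisson equation and the Martingale Convergence Theorem are first used to show that weighted sums of the noise vanish. The rest is delegated to the Kushner–Clark Lemma [8]. Its proof interpolates the iterates and the projection terms, extracts convergent subsequences of paths, and identifies the limiting projection term as a normal reflection. Later treatments by compactness [9, 12] also have to identify a limiting path, and the approach of [4] adds limits of occupation measures. The care that projections require on this route is discussed in [5].

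A second line of work compares the iterates directly with solutions of the ODE over finite horizons. This is classical without projection [1, 2]. With projection and iterate-dependent Markov noise, the closest work is that of Singh, Borkar and Moulines [17]. They obtain rates, even on two time scales, from concentration inequalities and a Lyapunov function. They take $G$ to be a polyhedron and rely on the Lipschitz continuity of its Skorokhod map. Li, Luo and Zhang [10] allow any compact convex $G$, but require an interior limit and a quasi-strongly monotone mean field. Zheng and Lamperski [18] use restarted trajectories for projected gradient schemes with independent or mixing data.

This paper shows that the full theorem of [11] follows from a more elementary comparison. The algorithm and the ODE satisfy the same inequality for the squared distance to a point of $G$, and *the projection does not appear in that inequality*. Using each as the reference point for the other gives a scalar recursion which is linear in the noise. One correction term removes the noise in expectation. The resulting mean square error is of the order of the step size, and this is summable along a regular grid in the time scale of the ODE. Hence the noise sums, the projection terms and the limiting paths never have to be studied.

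The ingredients have precedents. The correction term is a perturbed test function in the sense of Kushner (see [9]), built from the Poisson equation as in [13]. That equation is solved by the normalization customary for average cost problems [15]. Comparing a scheme with a flow through squared distances comes from the theory of monotone operators [6, 14]; Bianchi and Hachem [3] developed a stochastic comparison for monotone operators and i.i.d. noise. The contribution here is to combine these ideas into a single estimate, which replaces both halves of the usual argument.

Section 2 states the theorem and derives it from this estimate. Section 3 proves two short lemmas, and Section 4 proves the estimate. Section 5 records by-products and limitations. Throughout, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm and inner product.

## 2. THE ALGORITHM: SET-UP AND RESULTS

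### The algorithm

Let $S$ be a finite set with $d$ elements. Let $G$ be a non-empty compact convex subset of $\mathbb R^p$, with nearest-point projection $\Pi_G$. The data are a mapping $f:G\times S\to\mathbb R^p$, stochastic matrices $P(\eta)=(p_{xy}(\eta))$ on $S$ indexed by $\eta\in G$, and deterministic step sizes with

$$0<a_n\downarrow0,\qquad \sum_na_n=\infty,\qquad \sum_na_n^2<\infty. \tag{2.1}$$

The pair $(\eta_0,X_0)$ has an arbitrary distribution on $G\times S$. The iterates obey (1.1), and with $\mathcal F_n=\sigma\{X_0,\eta_0,\ldots,X_n,\eta_n\}$ the state obeys

$$\mathbb P[X_{n+1}=y\mid\mathcal F_n]=p_{X_ny}(\eta_n),\qquad y\in S. \tag{2.2}$$

Set $t_n=\sum_{i<n}a_i$.

### The assumptions

**(C1)** For each $\eta$ in $G$, the matrix $P(\eta)$ has a single recurrent class.

**(C2)** Each mapping $\eta\mapsto p_{xy}(\eta)$ is Lipschitz on $G$.

**(C3)** Each mapping $\eta\mapsto f(\eta,x)$ is Lipschitz on $G$.

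Let $\pi(\eta)$ be the invariant distribution of $P(\eta)$, and set

$$F(\eta)=\sum_x\pi(\eta,x)f(\eta,x),\qquad B=\max_{\eta,x}|f(\eta,x)|,$$

so that $|F|\le B$. The projected ODE is

$$\dot z(t)=\Pi_G\big(z(t),F(z(t))\big),\qquad \Pi_G(\eta,v)=\lim_{h\downarrow0}\frac{\Pi_G\{\eta+hv\}-\eta}{h}. \tag{2.3}$$

As usual, a solution is a locally absolutely continuous mapping $z:[0,\infty)\to G$ which satisfies (2.3) for almost every $t$.

**(C4)** The ODE is asymptotically stable in $G$, with stable point $\eta^*$. That is, (i) from every point of $G$ it has a solution converging to $\eta^*$, and (ii) for each $\epsilon>0$ there is $\delta>0$ such that solutions starting within $\delta$ of $\eta^*$ remain within $\epsilon$ of $\eta^*$.

These are the assumptions of [11], with aperiodicity deleted from (C1). The existence of solutions is implicit in the wording of (C4) there, and is in any case classical [7].

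In [11], uniqueness is attributed to Lipschitz continuity of the right-hand side of (2.3). That continuity can fail: for $G=[0,1]$ and $f\equiv1$, the right-hand side jumps from $1$ to $0$ at $z=1$. Uniqueness is therefore proved in Lemma 3.2. The solution starting at $\eta$ is denoted by $\Phi_t(\eta)$. The same lemma shows that for each $\epsilon>0$ there is $\tau(\epsilon)<\infty$ with

$$|\Phi_t(\eta)-\eta^*|\le\epsilon,\qquad t\ge\tau(\epsilon),\ \eta\in G. \tag{2.4}$$

The projection is non-expansive and fixes the points of $G$. Hence, for $\eta,\xi$ in $G$, $v$ in $\mathbb R^p$ and $h>0$,

$$|\Pi_G\{\eta+hv\}-\eta|\le h|v|, \tag{2.5}$$

$$|\Pi_G\{\eta+hv\}-\xi|^2\le|\eta-\xi|^2+2h\langle v,\eta-\xi\rangle+h^2|v|^2. \tag{2.6}$$

In particular, $|\eta_{n+1}-\eta_n|\le Ba_n$.

### The results

**Theorem 2.1** *Under (2.1) and (C1)–(C4), $\lim_n\eta_n=\eta^*$ a.s.*

The theorem is a consequence of the following estimate, which is proved in Section 4.

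**Theorem 2.2** *Under (2.1) and (C1)–(C4), for every $T>0$ there is a constant $C_T$ such that*

$$\mathbb E\,\big|\eta_n-\Phi_{t_n-t_m}(\eta_m)\big|^2\le C_T\,a_m \tag{2.7}$$

*whenever $0\le t_n-t_m\le T$.*

**Proof of Theorem 2.1.** Fix $\epsilon>0$. Set $n_0=0$ and $n_{k+1}=\min\{n:t_n\ge t_{n_k}+\epsilon\}$, so that

$$\epsilon\le t_{n_{k+1}}-t_{n_k}\le\epsilon+a_0 .$$

Since the step sizes are non-increasing, $\epsilon\,a_{n_{k+1}}\le\sum_{n_k\le i<n_{k+1}}a_i^2$. Therefore $\sum_ka_{n_k}<\infty$.

Choose a positive integer $\ell$ with $\ell\epsilon\ge\tau(\epsilon)$, and put $T=\ell(\epsilon+a_0)$. For $m=n_k$ and $n=n_{k+\ell}$, the difference $t_n-t_m$ lies between $\tau(\epsilon)$ and $T$. By (2.4), the point $\Phi_{t_n-t_m}(\eta_m)$ is within $\epsilon$ of $\eta^*$. Thus (2.7) and Markov's inequality give

$$\mathbb P\big[\,|\eta_{n_{k+\ell}}-\eta^*|>2\epsilon\,\big]\le C_T\,\epsilon^{-2}a_{n_k}.$$

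By the Borel–Cantelli Lemma, a.s. $|\eta_{n_k}-\eta^*|\le2\epsilon$ for all large $k$. For $n_k\le n<n_{k+1}$, moreover, $|\eta_n-\eta_{n_k}|\le B(t_n-t_{n_k})\le B\epsilon$. Hence

$$\limsup_n|\eta_n-\eta^*|\le(2+B)\epsilon\qquad\text{a.s.}$$

Let $\epsilon$ decrease to $0$ along a sequence. □

## 3. TWO REGULARITY RESULTS

The first lemma solves the Poisson equation with forcing term $P(\eta)f(\eta)$, which matches the timing in (1.1). One matrix inversion gives the regularity of both the solution and $F$.

**Lemma 3.1** *Under (C1)–(C3), the mapping $F$ is Lipschitz, and there is a mapping $g:G\times S\to\mathbb R^p$, Lipschitz in $\eta$, such that*

$$\sum_yp_{xy}(\eta)\big[f(\eta,y)+g(\eta,y)\big]=F(\eta)+g(\eta,x),\qquad \eta\in G,\ x\in S. \tag{3.1}$$

**Proof.** View $f(\eta)$ as a $d\times p$ matrix, and $\pi(\eta)$ and $F(\eta)$ as rows. Let $e$ be the column of $d$ ones, and let $\rho$ be any fixed probability row vector on $S$. Set

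$$A(\eta)=I-P(\eta)+e\rho,$$

and note that $\pi(\eta)A(\eta)=\rho$.

Suppose $A(\eta)v=0$. Then $\rho v=0$, so $v=P(\eta)v$. The chain cannot leave the set of states where $v$ is maximal, so this set contains the recurrent class. The same is true of the set where $v$ is minimal. Thus $v$ is constant, and $\rho v=0$ forces $v=0$.

Consequently $A(\eta)^{-1}$ exists. It is continuous, hence bounded on $G$, and it is Lipschitz because

$$A(\eta)^{-1}-A(\xi)^{-1}=A(\eta)^{-1}\big[P(\eta)-P(\xi)\big]A(\xi)^{-1}.$$

So $g(\eta)=A(\eta)^{-1}P(\eta)f(\eta)$ is Lipschitz. Multiplying $Ag=Pf$ on the left by $\pi$ gives $\rho g=F$, so $F$ is Lipschitz as well. The relation $Ag=Pf$ now reads $g-Pg+eF=Pf$, which is (3.1). □

Let $L$ be a Lipschitz constant of $F$. The second lemma transfers (2.5) and (2.6) to the ODE.

**Lemma 3.2** *Assume (C1)–(C4). Every solution $z$ of (2.3) is Lipschitz with constant $B$, and for almost every $t$,*

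$$\langle\dot z(t),z(t)-\xi\rangle\le\langle F(z(t)),z(t)-\xi\rangle\qquad\text{for all }\xi\in G. \tag{3.2}$$

*The solution $\Phi_t(\eta)$ starting at $\eta$ is unique and continuous in $\eta$, and (2.4) holds.*

**Proof.** Dividing (2.5) by $h$ and letting $h\downarrow0$ gives $|\Pi_G(\eta,v)|\le|v|$, whence $|\dot z|\le B$. Next subtract $|\eta-\xi|^2$ from both sides of (2.6), divide by $2h$ and let $h\downarrow0$. This gives

$$\langle\Pi_G(\eta,v),\eta-\xi\rangle\le\langle v,\eta-\xi\rangle,$$

which proves (3.2).

Given two solutions $z$ and $\tilde z$, apply (3.2) to each, with the other as $\xi$. For almost every $t$,

$$\frac{d}{dt}|z-\tilde z|^2\le2\langle F(z)-F(\tilde z),z-\tilde z\rangle\le2L|z-\tilde z|^2 .$$

Hence $|z(t)-\tilde z(t)|\le e^{Lt}|z(0)-\tilde z(0)|$, which gives uniqueness and continuity.

Finally, take $\epsilon$ and $\delta$ as in (C4)(ii). The sets $U_s=\{\eta\in G:|\Phi_s(\eta)-\eta^*|<\delta\}$, $s\ge0$, are open in $G$, and they cover $G$ by (C4)(i). A solution starting in $U_s$ stays within $\epsilon$ of $\eta^*$ from time $s$ on. So (2.4) holds with $\tau(\epsilon)$ equal to the largest index in a finite subcover. □

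## 4. A PROOF OF THEOREM 2.2

Fix $m$. For $t\ge t_m$ and $i\ge m$, set

$$z(t)=\Phi_{t-t_m}(\eta_m),\qquad z_i=z(t_i),\qquad u_i=\eta_i-z_i .$$

Then $u_m=0$, and $u_i$ is $\mathcal F_i$-measurable and bounded by the diameter of $G$. By (2.5) and Lemma 3.2,

$$|\eta_{i+1}-\eta_i|\le Ba_i,\qquad |u_{i+1}-u_i|\le2Ba_i,\qquad |z(t)-z_i|\le Ba_i\quad(t_i\le t\le t_{i+1}). \tag{4.1}$$

Below, $O(s)$ denotes a quantity of norm at most $Ks$, where the constant $K$ is deterministic and depends only on $G$, $f$ and $P(\cdot)$. Write

$$Y_i=f(\eta_i,X_{i+1})-F(\eta_i),\qquad b_i=a_i^2+(a_i-a_{i+1}).$$

**Removing the projection.** Apply (2.6) to the step from $\eta_i$ to $\eta_{i+1}$, with $\xi=z_{i+1}$. Since $\eta_i-z_{i+1}=u_i+O(a_i)$,

$$|u_{i+1}|^2\le|\eta_i-z_{i+1}|^2+2a_i\langle f(\eta_i,X_{i+1}),u_i\rangle+O(a_i^2).$$

Now integrate (3.2) over $[t_i,t_{i+1}]$, with $\xi=\eta_i$. By (4.1) and the Lipschitz continuity of $F$,

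$$\begin{aligned}|\eta_i-z_{i+1}|^2&\le|u_i|^2+2\int_{t_i}^{t_{i+1}}\langle F(z(t)),z(t)-\eta_i\rangle\,dt\\&=|u_i|^2-2a_i\langle F(z_i),u_i\rangle+O(a_i^2).\end{aligned}$$

Combining these two inequalities with $\langle F(\eta_i)-F(z_i),u_i\rangle\le L|u_i|^2$ yields

$$|u_{i+1}|^2\le(1+2La_i)|u_i|^2+2a_i\langle Y_i,u_i\rangle+O(a_i^2). \tag{4.2}$$

**Removing the noise.** By (2.2) and (3.1), the bounded random vector

$$D_i=Y_i+g(\eta_i,X_{i+1})-g(\eta_i,X_i)$$

satisfies $\mathbb E[D_i\mid\mathcal F_i]=0$. Introduce the correction

$$c_i=a_i\langle g(\eta_i,X_i),u_i\rangle,$$

for which $c_m=0$ and $c_i=O(a_i)$. In the expression for $c_{i+1}$, replace $a_{i+1}$, $\eta_{i+1}$ and $u_{i+1}$ by $a_i$, $\eta_i$ and $u_i$. The first replacement costs $O(a_i-a_{i+1})$. The other two cost $O(a_i^2)$, by (4.1) and because $g$ is bounded and Lipschitz. Thus $c_{i+1}=a_i\langle g(\eta_i,X_{i+1}),u_i\rangle+O(b_i)$, or equivalently

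$$a_i\langle Y_i,u_i\rangle+c_{i+1}-c_i=a_i\langle D_i,u_i\rangle+O(b_i). \tag{4.3}$$

The term $\langle D_i,u_i\rangle$ has mean zero, since $u_i$ is $\mathcal F_i$-measurable.

**The recursion.** Set $V_i=\mathbb E\big[|u_i|^2+2c_i\big]$, so that $V_m=0$. Take expectations in (4.2) and (4.3), and use $a_ic_i=O(a_i^2)$. For a constant $K$ as above, this gives

$$V_{i+1}\le(1+2La_i)V_i+Kb_i .$$

If $0\le t_n-t_m\le T$, iteration yields

$$V_n\le Ke^{2LT}\sum_{i=m}^{n-1}b_i\le Ke^{2LT}(T+1)\,a_m,$$

because $\sum_{i=m}^{n-1}a_i^2\le Ta_m$ and the differences $a_i-a_{i+1}$ telescope. Since $\mathbb E|u_n|^2=V_n+O(a_n)$ and $a_n\le a_m$, the estimate (2.7) follows. □

## 5. CONCLUDING REMARKS

The proof of Theorem 2.1 is complete and does not depend on the remarks below.

**The noise sums.** The auxiliary result [11, Thm. 2.2] states that, under (2.1) and (C1)–(C3), the sums $\sum a_iY_i$ over windows of bounded ODE time tend uniformly to zero a.s. It was not needed here, but Lemma 3.1 recovers it by the argument of [13]. With $w_i=a_ig(\eta_i,X_i)$, the computation leading to (4.3) gives

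$$a_iY_i=a_iD_i+w_i-w_{i+1}+O(b_i).$$

The partial sums of $\sum a_iD_i$ form an $L^2$-bounded martingale, while $w_i\to0$ and $\sum b_i<\infty$. So the whole series $\sum a_iY_i$ converges a.s., and the statement follows from the Cauchy criterion.

**The step sizes.** In the proof of Theorem 2.1, square summability served only for the Borel–Cantelli Lemma. If it is deleted from (2.1), the iterates still converge in mean square under (C1)–(C4). Indeed, for large $n$ let $m$ be the largest index with $t_n-t_m\ge\tau(\epsilon)$, and set $T=\tau(\epsilon)+a_0$. Then (2.4) and (2.7) give

$$\mathbb E|\eta_n-\eta^*|^2\le2\epsilon^2+2C_Ta_m,$$

and $m\to\infty$ as $n\to\infty$.

**Limitations.** The argument uses the Lipschitz hypotheses (C2)–(C3) of the theorem in an essential way, notably in (4.2). It does not cover the variant with merely Hölder continuous data outlined in the closing remarks of [11], nor the unbounded noise considered in [5].
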